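# SGD LEAVES LOCAL MINIMA OF RELU NETWORKS IN POLYNOMIAL TIME BY SHARPENING THEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With a small learning rate $\eta$ and light-tailed noise, stochastic gradient descent (SGD) is expected to need $e^{c/\eta}$ steps to leave a local minimum. We prove that this Kramers law can fail in neural networks of every depth. When the training inputs are linearly independent, the first layer has no gradient noise at any critical point. The noise of the later layers then moves the weights along the rescaling symmetries without opposition. At a minimum that does not fit the data, and under explicit nondegeneracy conditions, the sharpness of a depth-$L$ network grows as $t^{(L-1)/2}$ until it reaches exactly the mean-square stability threshold of SGD. The loss then crosses the surrounding barrier. The exit time is $(C_*+o(1))\,\eta^{-2L/(L-1)}$, where $C_*$ is explicit, deterministic and independent of the height of the barrier. A bias-free ReLU network changes its activation pattern by this time. In an example with three samples, SGD crosses from a spurious minimum to a substantially lower loss, while gradient descent does not move. Adding label noise makes the exit time exponential again.

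## 1 INTRODUCTION

Can gradient noise change the function that a network computes once training has settled in a local minimum? For small learning rates, the standard answer is that this takes too long to matter. Large-deviation theory gives a waiting time $e^{E/\eta}$, with $E$ increasing in the height of the barrier (Freidlin & Wentzell, 2012; Azizian et al., 2025). This agrees with the golden path hypothesis, under which SGD and gradient descent (GD) learn nearly the same function (Vyas et al., 2024).

Anonymous (2026) found a faster effect of the noise at the saddles of deep linear networks. Without label noise, the residual error enters only the gradient of the output layer. That layer grows as $(\eta^2t)^{1/4}$ and the network sharpens, but its function stays fixed. Their guarantee lasts $O(\eta^{-2})$ steps, during which the sharpness is bounded. They ask what happens in ReLU networks, and what happens when the sharpness reaches the edge of stability.

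We show that such one-sided noise does not require a linear network. The gradient of a first-layer unit is a linear combination of the inputs, with one coefficient per sample. If the inputs are linearly independent and the mean gradient is zero, every coefficient is zero. We follow the resulting drift until it changes the function, and find that it carries SGD over loss barriers in polynomial time.

We prove the following.

- **The exit time is polynomial and deterministic** (Theorem 3.1). For smooth losses with rescaling symmetries and one-sided noise, we determine it to leading order, including the constant. Exit occurs when the drift reaches the mean-square stability threshold. The theorem concerns discrete SGD and assumes nothing about its trajectory.
- **More noise makes the exit slower** (Proposition 3.2). If the noise confines the rescalings, as label noise does, the exit time is at least exponential.
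- **ReLU networks change their activation pattern** (Theorem 4.1). This holds at every depth, and it can take SGD from a spurious minimum to a lower loss (Proposition 4.2).
- **The growth of the weights is global** (Proposition 4.3). A weaker statement holds from any initialization for a factorized layer inside a general smooth model.

## 2 RELATED WORK

**Escape from local minima.** Diffusion models of SGD give exit times exponential in $1/\eta$ (Xie et al., 2021; Mori et al., 2022). Azizian et al. (2025) prove matching exponential bounds for discrete SGD. They assume a coercive loss and a nonsingular noise covariance, and both assumptions fail here. Polynomial exit times are known when the noise is assumed to be heavy-tailed (Şimşekli et al., 2019). Our noise takes finitely many values.

**Drift along symmetries.** Finite steps break the conservation laws of gradient flow (Kunin et al., 2021). Ziyin et al. (2024) describe the resulting motion toward a noise equilibrium, and allow that equilibrium to lie at infinity. Li et al. (2022) give a general limit theorem on the time scale $\eta^{-2}$. The closest works are Anonymous (2026) and Pashakhanloo & Zavatone-Veth (2026), to whom the observation of one-sided noise in linear networks is due. The latter predict and simulate saturation at a stability boundary in linear autoencoders. They also observe a similar drift in ReLU autoencoders and leave its cause open. Our normalization resembles the effective learning rate of Arora et al. (2019). The linear independence argument comes from the study of loss landscapes (Gori & Tesi, 1992).

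**Stability of SGD.** Mean-square stability restricts the minima at which SGD can remain (Wu et al., 2018), and its exact threshold is known (Mulayoff & Michaeli, 2024). Training is observed to approach stability boundaries (Cohen et al., 2021; Andreyev & Beneventano, 2024). At large steps, random Hessians produce heavy tails (Kesten, 1973; Gürbüzbalaban et al., 2021). We prove that SGD enters this regime by itself, however small its learning rate.

## 3 SGD LEAVES THE MINIMUM AT A DETERMINISTIC TIME

**Setup.** The parameters are $\theta=(w,v)$. In a network, $w$ is the first layer and $v$ collects the others. SGD is
$$\theta_{t+1}=\theta_t-\eta\nabla\ell_{\xi_{t+1}}(\theta_t),$$
where the $\xi_t$ are independent copies of a sample or minibatch $\xi$ with finitely many values. Each $\ell_\xi$ is smooth, and $\mathcal L=\mathbb E\ell_\xi$.

The rescalings are generated by a linear space $\mathfrak g$ of diagonal matrices, with $\ell_\xi(e^X\theta)=\ell_\xi(\theta)$ for all $X\in\mathfrak g$. We assume that $\mathfrak g$ contains $Z=\operatorname{diag}(-kI_w,I_v)$ for some $k>0$. At depth $L$ we will have $k=L-1$. Define the imbalance $q(\theta)\in\mathfrak g$ by $\langle q(\theta),X\rangle=2\theta^\top X\theta$. Each sample gradient $g$ is orthogonal to $X\theta$, which gives the known identity
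$$q(\theta-\eta g)=q(\theta)+\eta^2q(g).\tag{1}$$

**Minima with one-sided noise.** Fix a local minimum $\theta^*=(w^*,v^*)$ of $\mathcal L$, with value $\mathcal L^*$. For $X\in\mathfrak g$, put
$$N_w(X)=|e^Xw^*|^2,\quad N_v(X)=|e^Xv^*|^2,\quad N=N_w+N_v,\quad \Phi(X)=\mathbb E|\nabla\ell_\xi(e^X\theta^*)|^2 .$$

- **(A1)** The kernel of $\nabla^2\mathcal L(\theta^*)$ is $\mathfrak g\theta^*$, the map $X\mapsto Xv^*$ is injective, and $N$ is coercive.
- **(A2)** Near $\theta^*$, the equation $\nabla_w\mathcal L=0$ implies $\nabla_w\ell_\xi=0$ for every $\xi$.
- **(A3)** $N_w\le C\Phi^k$ on $\mathfrak g$, for some constant $C$.

Section 4 shows that (A3) holds when every first-layer unit has a noisy outgoing weight.

By (A1), $\nabla^2_w\mathcal L\succ0$ on the orbit of $\theta^*$. Near the orbit, $\nabla_w\mathcal L=0$ therefore defines an optimal first layer $\bar w(v)$. By (A1) and (A3), the function $\Psi=N_v+\Phi$ is strictly convex and coercive. Let $X^\sharp$ be its minimizer, and set
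$$\theta^\sharp=(w^\sharp,v^\sharp)=e^{X^\sharp}\theta^*,\qquad H_\xi=\nabla_w^2\ell_\xi(\theta^\sharp),\qquad \zeta_\xi=D\bar w(v^\sharp)\,\nabla_v\ell_\xi(\theta^\sharp).$$
The vector $\zeta_\xi$ measures how a step of the later layers displaces the optimal first layer.

**The threshold.** On symmetric matrices, consider the map
$$\mathcal T_aQ=\mathbb E\,(I-aH_\xi)Q(I-aH_\xi).$$
The mean-square stability threshold $a_*$ is the smallest $a>0$ at which $\mathcal T_a$ has spectral radius one. Put $A_\xi=I-a_*H_\xi$. Let $V$ be the largest range of a positive semidefinite fixed point of $\mathcal T_{a_*}$. This is the subspace that loses stability first. Our last assumption excludes two coincidences.

- **(A4)** There is no nonzero common invariant subspace of the $A_\xi$ on which $A_\xi^2=I$ for all $\xi$. Some $\zeta_\xi$ is not orthogonal to $V$.

Define
$$R_t=(1+2\eta^2t)^{1/4},\qquad T_\eta=\tfrac12\,a_*^{2/k}\,\eta^{-2-2/k},\qquad \kappa_h=\min\{t:\mathcal L(\theta_t)\ge\mathcal L^*+h\}.$$
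All limits below are taken as $\eta\to0$, with $\theta_0\to\theta^*$.

**Theorem 3.1.** *Assume (A1)–(A4). There is $h_0>0$ such that, for every $0<h<h_0$,*
$$\kappa_h/T_\eta\to1\quad\text{in probability}.$$
*If each $\ell_\xi$ is quadratic in $w$, then one may take $h_0=\infty$. Moreover, for every $\varepsilon>0$ and every $t_\eta$ with $\eta^2t_\eta\to\infty$,*
$$\max_{t_\eta\le t\le(1-\varepsilon)T_\eta}\big|(R_t^kw_t,\;v_t/R_t)-\theta^\sharp\big|\to0\quad\text{in probability}.\tag{2}$$

In the range (2), the first-layer Hessians satisfy
$$\eta\nabla_w^2\ell_\xi(\theta_t)=(t/T_\eta)^{k/2}\,(a_*H_\xi+o(1)).$$
The loss thus stays within $o(1)$ of $\mathcal L^*$ while the sharpness climbs to the threshold. The proof is in Appendices A–C.

**Why the second moment decides.** In the coordinates of (2), SGD has two learning rates:
$$a_t=\eta R_t^{2k}\quad\text{for }w,\qquad b_t=\eta R_t^{-2}\quad\text{for }v.$$
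When $a_t$ is of order one, $b_t$ is of order $T_\eta^{-1/2}$. The lag $\delta=w-\bar w(v)$ then approximately obeys
$$\delta_{t+1}=(I-a_tH_\xi)\delta_t+b_t\zeta_\xi.$$
Heuristically, if this recursion has tail index $p$, a burst of order one has probability $b_t^p$ per step. The expected number of bursts is then $T_\eta^{1-p/2}$, which changes from small to large at $p=2$. The proof must also show that smaller bursts do not stop the drift before this point.

**With a noise equilibrium.** The conclusion is reversed when the noise confines the rescalings (Appendix D).

**Proposition 3.2.** *Assume (A1), and suppose that $\Phi$ is coercive. For every $h>0$ there is $c>0$ such that $\mathbb P(\kappa_h\le e^{c/\eta})\to0$.*

## 4 RELU NETWORKS CHANGE THEIR ACTIVATION PATTERN

**Setup.** Take a bias-free ReLU network of depth $L\ge2$, with a dense first layer and any connectivity between later consecutive layers. Train it on $n$ samples with the loss $\frac12|f(x_i)-y_i|^2$, using batches of a fixed size drawn uniformly with replacement. A unit is active on a sample if its preactivation is positive. Let $\theta^*$ be a local minimum around which this activation pattern is constant. We ignore units that are never active.

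While the pattern is unchanged, only some coordinates move. These are the component $w_j$ of each first-layer weight vector in the span of the inputs activating it, and the later weights whose two endpoints are active on a common sample. Outputs count as always active. The other coordinates are frozen and do not affect the loss. We assume the following.

- **(R1)** The inputs activating any one first-layer unit are linearly independent.
- **(R2)** In the moving coordinates, the Hessian vanishes only along the rescalings of hidden units. Every hidden unit lies on an input–output path of nonzero moving weights.
- **(R3)** Every first-layer unit has a nonzero outgoing weight whose gradient is nonzero on some sample.

Condition (R1) holds for generic inputs of dimension at least $n$. It also holds on larger generic data sets if each unit is active on at most as many samples as the input dimension. Condition (R3) requires the minimum not to interpolate.

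**Theorem 4.1.** *Under (R1)–(R3), the network with its activation pattern held fixed satisfies (A1)–(A3), with $k=L-1$. The first half of (A4) is automatic if the batch size is at least two. If (A4) holds, then for every $\varepsilon>0$, with probability tending to one, SGD on the ReLU network changes the activation pattern within*
$$(1+\varepsilon)T_\eta=\tfrac{1+\varepsilon}{2}\,a_*^{2/(L-1)}\,\eta^{-2L/(L-1)}$$
*steps. Until the first change, the moving coordinates obey (2). If no coordinate is frozen, the first change occurs at time $(1+o(1))T_\eta$.*

Appendix E contains the proofs for this section. It also constructs fully connected networks of every depth that satisfy all the hypotheses.

**A spurious minimum.** Let one first-layer unit feed two outputs, each through its own chain of $L-1$ scalar weights. Take $\beta>0$ and the samples
$$x_1=(1,\tfrac12),\quad x_2=(1,0),\quad x_3=(-\beta,\tfrac12),\qquad y_1=(\tfrac32,\tfrac12),\quad y_2=(\tfrac12,\tfrac32),\quad y_3=(1,1).$$
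Let $w^*=(1,0)$, and let all later weights equal one. This is a local minimum of loss $1/2$ that ignores the third sample. GD started there never moves.

**Proposition 4.2.** *For every $L\ge2$ and $\gamma>0$ there is $\beta>0$ with the following property. For small $\eta$, SGD with batch size one started at $\theta^*$ reaches a loss below $0.35$ within $4\eta^{-2L/(L-1)}$ steps, with probability at least $1-\gamma$.*

*Suppose instead that fresh, centered label noise with finitely many values and nonsingular covariance is added. Then there is $c>0$ such that, with probability tending to one, the loss on the clean labels stays at least $1/2$ for $e^{c/\eta}$ steps.*

**Predictions off the training span.** The frozen part $w^\perp$ of the first layer does not shrink while the later layers grow. As long as (2) holds, homogeneity gives
$$R_t^{-(L-1)}f(\theta_t;x)\to f(w^\perp,v^\sharp;x)$$
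for each input $x$, with the frozen later weights set to zero on the right. Wherever this limit is nonzero, the squared prediction error is of order $1/\eta$ at times of order $T_\eta$. The drift can therefore ruin predictions before the training loss moves.

**Arbitrary initialization.** Let $\ell_i=\varphi_i(z_i,u)$ with $z_i=W_2W_1x_i$, where $u$ collects any other trainable parameters. Suppose that the $x_i$ are linearly independent, that $\varphi_i\ge0$, and that $\nabla\varphi_i$ is bounded and Lipschitz. The rank of the factorization is arbitrary.

**Proposition 4.3.** *Fix any initialization and any $\gamma>0$, and run SGD with batch size one. There are $c,C>0$ such that, for small $\eta$, the first step at which*
$$\|W_1\|_F^2+\|W_2\|_F^2\ge c/\eta\qquad\text{or}\qquad\tfrac1n\textstyle\sum_i|z_i|^2|\nabla_z\varphi_i|^2\le\gamma$$
*has expectation at most $C\eta^{-4}$.*

## 5 DISCUSSION

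The minima studied here are stable under gradient flow, and SGD is linearly stable at them when it arrives. What SGD changes is its own effective learning rate. This is why the barrier height drops out of the exit time, and why a drift that only changes the parametrization eventually ends the golden path in function space.

**Limitations.** We determine the first exit, but not where SGD settles afterwards. It may return, and Proposition 4.2 asserts that a lower loss is reached, not that it is kept. Conditions (R1)–(R3) describe a narrow or sparsely active first layer feeding several outputs, and cannot hold with a scalar output. Theorem 4.1 excludes weight decay, biases in later layers, and flat directions other than rescalings. Theorem 3.1 does not cover the deep linear saddles of Anonymous (2026), where several layers are noiseless.

**Future work.** A wide encoder before the bottleneck would give several noiseless layers. Its exit time, and the distribution of the minima that SGD visits after an exit, remain open.

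## AI USE STATEMENT

This paper and its proofs were produced by an AI model (Claude). No numerical experiments were run.

## A THE FLOW ALONG THE RESCALINGS

Throughout, $c$ and $C$ are positive constants independent of $\eta$ and $t$, and $\asymp$ means equality up to such constants.

Invariance gives $\nabla\ell_\xi(e^X\theta)=e^{-X}\nabla\ell_\xi(\theta)$. Hence $N_w$, $N_v$ and $\Phi$ are convex sums of exponentials, and
$$q(e^X\theta^*)=\nabla N(X),\qquad \mathbb E\,q\big(\nabla\ell_\xi(e^X\theta^*)\big)=-\nabla\Phi(X).$$
By (A1), $\nabla^2N_v\succ0$. Replacing $X$ by $X+sZ$ multiplies $N_w$, $N_v$ and $\Phi$ by $e^{-2ks}$, $e^{2s}$ and $e^{-2s}$ respectively. The last factor uses (A2).

The mean of (1) corresponds to the flow
$$\frac{d}{d\tau}\nabla N(X)=-\nabla\Phi(X),\qquad X(0)=0.$$
Put $R=(1+2\tau)^{1/4}$, $\sigma=2\log R$, $\mu=R^{-2k-2}$ and $Y=X-(\log R)Z$. The normalized imbalance $m=R^{-2}\nabla N(X)$ satisfies
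$$m=\nabla N_v(Y)+\mu\nabla N_w(Y),\qquad \frac{dm}{d\sigma}=-m-\nabla\Phi(Y).\tag{A.1}$$

**Lemma A.1.** *The flow exists for all time, and $Y(\sigma)\to X^\sharp$.*

*Proof.* Pairing the flow with $Z$ and applying Cauchy–Schwarz gives
$$\frac d{d\tau}(N_v-kN_w)=\Phi,\qquad \dot\Phi=-\nabla\Phi^\top(\nabla^2N)^{-1}\nabla\Phi\le-\frac{\Phi^2}{N_v+k^2N_w}.$$
So $\Phi$ decreases, and $N_w$ is bounded by (A3). Then $N$ is bounded on finite intervals, which gives global existence.

Let $D=N_v-kN_w+(k^2+k)\sup_\tau N_w$. We have $\dot D=\Phi$ and $\dot\Phi\le-\Phi^2/D$, so $D\Phi$ is nonincreasing. Minimizing $\Psi$ along the direction $Z$ shows that
$$D\Phi\ge N_v\Phi\ge(\min\Psi)^2/4>0.$$
The derivative of $D^2$ therefore lies between two positive constants. Thus $D\asymp R^2$ and $\Phi\asymp R^{-2}$. It follows that $\Psi(Y)=R^{-2}N_v(X)+R^2\Phi(X)$ is bounded, and so is $Y$.

Differentiating (A.1) gives
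$$(\nabla^2N_v+\mu\nabla^2N_w)\frac{dY}{d\sigma}=-\nabla\Psi+k\mu\nabla N_w.$$
Since $\Psi$ is strongly convex on bounded sets, $d\Psi(Y)/d\sigma\le-c(\Psi-\min\Psi)+C\mu$. As $\mu\to0$, the claim follows. ∎

Write $\sigma_t$ and $\mu_t$ for the values at $\tau=\eta^2t$. Then
$$\sigma_{t+1}-\sigma_t=b_t^2+O(b_t^4),\qquad \sum_tb_t^3=O(\eta),\qquad\sum_tb_t^4=O(\eta^2).$$
Fix a closed ball $\mathcal Y\subset\mathfrak g$ containing the unit neighborhood of the curve $Y(\sigma)$.

**Lemma A.2.** *Suppose that $Y_t\in\mathcal Y$ and that, for $t\le n$,*
$$m_t=\nabla N_v(Y_t)+\mu_t\nabla N_w(Y_t)+e_t,\qquad m_t=m(0)-\sum_{s<t}b_s^2\big(m_s+\nabla\Phi(Y_s)\big)+e_t',$$
*with $|e_t|,|e_t'|\le\omega$. Then $\max_{t\le n}|Y_t-Y(\sigma_t)|\to0$ as $\omega,\eta\to0$, uniformly in $n$.*

*Proof.* Strong convexity of $N_v$ on $\mathcal Y$ gives
$$|Y_t-Y(\sigma_t)|\le C\big(|m_t-m(\sigma_t)|+\omega\big).$$
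Gronwall's inequality then proves the claim on any fixed range $\sigma_t\le\bar\sigma$.

For later times, put $G=\nabla^2N_v(X^\sharp)$, $B=\nabla^2\Phi(X^\sharp)$ and $y_t=m_t-e'_t-\nabla N_v(X^\sharp)$. Since $\nabla\Psi(X^\sharp)=0$, Taylor expansion gives
$$y_{t+1}=y_t-b_t^2(I+BG^{-1})y_t+b_t^2\,O(|y_t|^2+\mu_t+\omega).$$
For the norm $\|y\|^2=y^\top G^{-1}y$, the matrix $I+BG^{-1}$ is self-adjoint with eigenvalues at least one. Hence
$$\|y_{t+1}\|\le(1-b_t^2)\|y_t\|+Cb_t^2(\|y_t\|^2+\mu_t+\omega).$$
Every sufficiently small ball about zero is therefore invariant once $\mu_t$ and $\omega$ are small. By Lemma A.1 and the first paragraph, $y_t$ lies in that ball when $\sigma_t$ reaches a large fixed $\bar\sigma$. ∎

## B LYAPUNOV FUNCTIONS FOR THE FIRST LAYER

Write $H=\mathbb EH_\xi\succ0$ and $A_\xi(a)=I-aH_\xi$. The map $\mathcal T_a$ is self-adjoint and preserves the positive semidefinite cone. By the Perron–Frobenius theorem, its spectral radius is an eigenvalue with an eigenvector in that cone. This radius is below one for small $a>0$ and tends to infinity with $a$. Hence $a_*$ exists and $V\neq0$. Let $P$ and $P^\perp$ be the projections onto $V$ and $V^\perp$.

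**Lemma B.1.** *Fix $0<a_0<a_*$. There are $p\in(2,3)$ and functions $U$ and $U_\perp\asymp|P^\perp\delta|^p$ such that*
$$\mathbb EU(A_\xi\delta)\ge U(\delta)+|\delta|^p,\qquad \mathbb EU_\perp(A_\xi\delta)\le U_\perp(\delta)-|P^\perp\delta|^p.\tag{B.1}$$
*For each small $\varepsilon>0$ there are $p_-\in(2,p]$, $p_+\in(1,2)$ and functions $U_-\asymp|\delta|^{p_-}$ and $U_+$ such that*
$$\mathbb EU_-(A_\xi(a)\delta)\le U_-(\delta)-|\delta|^{p_-}\qquad(a_0\le a\le a_*-\varepsilon),\tag{B.2}$$
$$\mathbb EU_+(A_\xi(a)\delta+b\zeta_\xi,\,b)\ge U_+(\delta,b)+(|\delta|+b)^{p_+}\qquad(a_*+\tfrac\varepsilon2\le a\le a_*+\varepsilon,\ b\ge0).\tag{B.3}$$
*Each function is a linear combination of seminorms raised to the exponent in its inequality.*

*Proof.* Let $Q\succeq0$ be a fixed point of $\mathcal T_{a_*}$ with range $V$, and write $Q(\delta)=\delta^\top Q\delta$. Its kernel is invariant under every $A_\xi$. So is $V$, because the $A_\xi$ are symmetric.

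By maximality of $V$, the map $\mathcal T_{a_*}$ has spectral radius below one on matrices supported on $V^\perp$. Thus $Q'=\sum_{j\ge0}\mathcal T_{a_*}^jP^\perp$ converges, and $\mathcal T_{a_*}Q'=Q'-P^\perp$. For every symmetric $Q_0$,
$$\mathcal T_aQ_0-Q_0=\frac a{a_*}(\mathcal T_{a_*}Q_0-Q_0)+a(a-a_*)\,\mathbb E[H_\xi Q_0H_\xi].\tag{B.4}$$
The matrix $S=\mathbb E[H_\xi QH_\xi]\succeq HQH$ is positive definite on $V$.

*Below the threshold.* By (B.4), the positive definite form $Q+Q'$ decreases strictly in expectation for $a_0\le a\le a_*-\varepsilon$. By compactness of the unit sphere, so do its powers with exponent close to one. Multiplying by a constant gives (B.2). The same argument on $V^\perp$ gives $p\in(2,3)$ and $U_\perp$, a multiple of $Q'(\delta)^{p/2}$.

*At the threshold.* We first show:

(∗) On every nonzero common invariant subspace $V'\subset V$, some $A_\xi$ has norm greater than one.

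Restrict $\mathcal T_{a_*}Q=Q$ to $V'$ and take the trace. This gives $\operatorname{tr}\big(Q|_{V'}(I-\mathbb EA_\xi^2)\big)=0$ on $V'$. If all the norms were at most one, then $A_\xi^2=I$ on $V'$ for every $\xi$, contrary to (A4).

Let $\Pi_j=A_{\xi_j}\cdots A_{\xi_1}$ and $0\ne\delta\in V$. The sequence $Q(\Pi_j\delta)$ is a martingale. If it were constant, the vectors $\Pi_j\delta$ would form a bounded set. All products of the $A_\xi$ would then be uniformly bounded on the span of this set, contradicting (∗).

Being nonconstant at step $j$ is an open condition on $\delta$, and it persists at later steps. By compactness, a single step $n$ works for all $\delta$. The strict Jensen inequality then gives
$$\mathbb EQ(\Pi_n\delta)^{p/2}\ge Q(\delta)^{p/2}+c|P\delta|^p .$$
A multiple of $\sum_{j<n}\mathbb EQ(\Pi_j\delta)^{p/2}-U_\perp(\delta)$ therefore serves as $U$.

*Above the threshold.* Put $u=-H^{-1}\mathbb E[H_\xi Q\zeta_\xi]\in V$ and
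$$J(\delta,b)=Q(\delta)+2b\langle u,\delta\rangle+Mb^2,$$
with $M$ large enough that $J\ge0$. Since $\mathbb E\zeta_\xi=0$, the terms linear in $\delta$ cancel in the next expression:
$$\mathbb EJ(A_\xi(a)\delta+b\zeta_\xi,b)-J(\delta,b)=a(a-a_*)\,\delta^\top S\delta+b^2\,\mathbb EQ(\zeta_\xi).$$
By (A4), this is at least $c(|P\delta|^2+b^2)$. For small $\varepsilon$, the expected change of $Q'$ is at most $-\frac14|P^\perp\delta|^2+Cb^2$. So for small $\nu>0$, the function $J-\nu Q'$ gains at least $c(|\delta|+b)^2$ in expectation. By compactness, a multiple of $J^{p_+/2}-\nu\,Q'(\delta)^{p_+/2}$ satisfies (B.3) when $p_+<2$ is close to $2$. ∎

**Perturbations.** A function $F$ from the lemma, with exponent $s$, satisfies
$$|F(x)-F(y)|\le C(|x|+|y|)^{s-1}|x-y|.$$
The inequalities for $U$ and $U_\pm$ therefore survive, with half the margin, a sufficiently small relative error in the update. By Young's inequality, a further error of size $O(b)$ costs $O(b^s)$.

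## C PROOF OF THEOREM 3.1

**Coordinates near the orbit.** Let $\mathsf Y(v)\in\mathfrak g$ be the least-squares solution $X$ of the equations $X_e=\log(v_e/v_e^*)$, taken over the coordinates $e$ with $v_e^*\neq0$. It is unique by (A1), and $\mathsf Y(e^Xv)=\mathsf Y(v)+X$. Put $d(v)=|e^{-\mathsf Y(v)}v-v^*|$.

For small $d(v)$, define $\bar w(v)=e^{\mathsf Y(v)}\bar w(e^{-\mathsf Y(v)}v)$ from the implicit function near $v^*$. Then $\bar w$ commutes with the rescalings. By (A2), $\nabla_w\ell_\xi(\bar w(v),v)=0$ for every $\xi$. Put
$$\delta=w-\bar w(v),\qquad\Delta=\mathcal L(w,v)-\mathcal L^*,\qquad\bar\Delta=\mathcal L(\bar w(v),v)-\mathcal L^*.$$
By (A1), $\bar\Delta$ has a nondegenerate minimum at $v^*$ on the slice $\mathsf Y=0$. Hence there is $K_0>0$ such that, for $\mathsf Y(v)\in\mathcal Y$ and $d,|\delta|\le K_0$,
$$\bar\Delta\asymp d^2\asymp|\nabla\bar\Delta|^2,\qquad\Delta\asymp d^2+|\delta|^2\asymp|\nabla\mathcal L|^2,\qquad|\nabla_w\mathcal L|\asymp|\delta|.\tag{C.1}$$
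In this region (A2) also gives $|\nabla_w\ell_\xi|\le C|\delta|$. In the quadratic case, $\Delta\ge c|\delta|^2$ holds for all $\delta$.

**Normalized iterates.** Let $\hat\theta_t=(\hat w_t,\hat v_t)=(R_t^kw_t,v_t/R_t)$ and $(g_w,g_v)=\nabla\ell_{\xi_{t+1}}(\hat\theta_t)$. Write $q=q_w+q_v$ for the contributions of the two blocks, and put
$$m_t=R_t^{-2}q(\theta_t)=q_v(\hat v_t)+\mu_tq_w(\hat w_t).$$
Invariance and (1) give the exact recursions
$$\hat\theta_{t+1}=(1+2b_t^2)^{-Z/4}\,(\hat w_t-a_tg_w,\ \hat v_t-b_tg_v),\tag{C.2}$$
$$m_{t+1}=(1+2b_t^2)^{-1/2}\big(m_t+b_t^2q_v(g_v)+a_tb_tq_w(g_w)\big).\tag{C.3}$$
The prefactor in (C.2) is a rescaling, so it changes neither $\Delta$ nor $\bar\Delta$. From now on, $Y_t=\mathsf Y(\hat v_t)$, and $d_t,\delta_t,\Delta_t,\bar\Delta_t$ are evaluated at $\hat\theta_t$.

**The stopping time.** We choose constants in the following order: a small $a_0$, a level $K$, a small $\varepsilon$, and a small $\rho$. The level $K$ is small in general and arbitrary in the quadratic case. Let $t_0,t_1,t_2,t_3$ be the first steps at which $a_t$ reaches
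$$a_0,\qquad a_*-\varepsilon,\qquad a_*+\varepsilon/2,\qquad a_*+\varepsilon.$$
Write $T=T_\eta$. The rate $a$ is reached at time $(1+o(1))(a/a_*)^{2/k}T$. Also, $b_t\asymp T^{-1/2}$ on $[t_0,t_3]$.

Let $\kappa$ be the smaller of $t_3$ and the first step at which one of the following conditions fails:
$$|Y_t-Y(\sigma_t)|\le\rho,\qquad d_t\le\rho,\qquad|\delta_t|\le\begin{cases}\rho,&t\le t_1,\\K,&t>t_1.\end{cases}$$
Up to and including $\kappa$, the normalized iterates stay in a compact set.

Write $\mathbb E_t$ for expectation given the first $t$ samples. We repeatedly use a consequence of optional stopping. If $F_t,G_t\ge0$ and $\mathbb E_tF_{t+1}\le F_t+G_t$ for $s\le t<\kappa$, then
$$\lambda\,\mathbb P\Big(\kappa>s,\ \max_{s\le t\le\kappa}F_t\ge\lambda\Big)\le\mathbb E\Big[\mathbf 1_{\kappa>s}F_s+\sum_{s\le t<\kappa}G_t\Big].\tag{C.4}$$
The same holds with $\kappa\wedge t_i$ in place of $\kappa$. Convergence of random quantities below is in probability.

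**Step 1: small effective learning rate.** Let $t<\kappa\wedge t_0$, so that $b_t\le a_t\le a_0$. For small $a_0$, Taylor expansion and (C.1) give
$$\begin{aligned}\mathbb E_t\Delta_{t+1}&\le\Delta_t-a_t|\nabla_w\mathcal L|^2-b_t|\nabla_v\mathcal L|^2+C(a_t^2|\delta_t|^2+b_t^2)\\&\le\Delta_t-ca_t|\delta_t|^2-cb_t\Delta_t+Cb_t^2 .\end{aligned}$$
Since $\sum_{t<t_0}b_t^2=O(\log(1/\eta))$, summation gives
$$\mathbb E\sum_{t<\kappa\wedge t_0}\big(a_t|\delta_t|^2+b_t\Delta_t\big)=O(\log(1/\eta)).\tag{C.5}$$
We also have $|\Delta_{t+1}-\Delta_t|\le C(a_t|\delta_t|^2+b_t\sqrt{\Delta_t}+b_t^2)$ and $|\delta_t|^2\le C\Delta_t$. For small $a_0$, these imply
$$\mathbb E_t\Delta_{t+1}^2\le\Delta_t^2-cb_t\Delta_t^2+Cb_t^2\Delta_t+Cb_t^4\le\Delta_t^2+Cb_t^3 .$$
By (C.4), $\max_{t\le\kappa\wedge t_0}\Delta_t\to0$. By (C.1), the same holds for $d_t$ and $|\delta_t|$.

**Step 2: the total size of the bursts.** Let $t_0\le t<\kappa$. Lemma A.1 gives $|\hat v_t-v^\sharp|\le C\rho$ for small $\eta$. Expanding (C.2) yields
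$$\delta_{t+1}=A_{\xi_{t+1}}(a_t)\delta_t+b_t\zeta_{\xi_{t+1}}+r_t,\qquad|r_t|\le C_K\,\rho\,(|\delta_t|+b_t)+C|\delta_t|^2.\tag{C.6}$$
The last term is absent in the quadratic case.

For $t<t_1$ we have $|\delta_t|\le\rho$. So (B.2) gives
$$\mathbb E_tU_-(\delta_{t+1})\le U_-(\delta_t)-\tfrac12|\delta_t|^{p_-}+Cb_t^{p_-}.$$
The last terms sum to $O(T^{1-p_-/2})\to0$. By Step 1 and (C.4),
$$\max_{t\le\kappa\wedge t_1}|\delta_t|\to0,\qquad\mathbb E\sum_{t_0\le t<\kappa\wedge t_1}|\delta_t|^{p_-}\to0.\tag{C.7}$$

For $t\ge t_1$, compare (C.6) with the update $\delta\mapsto A_\xi\delta$. The additive error is $O(b_t)$. The relative error is $O(\varepsilon+C_K\rho+K)$, and the term $K$ is absent in the quadratic case. So (B.1) gives
$$\mathbb E_tU(\delta_{t+1})\ge U(\delta_t)+\tfrac12|\delta_t|^p-Cb_t^p .$$
The values $U(\delta_t)$ are bounded up to $\kappa$. Summing and using (C.7), we obtain, for small $\eta$,
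$$\mathbb E\sum_{t_0\le t<\kappa}|\delta_t|^p\le C_K,\tag{C.8}$$
where $C_K$ does not depend on $\varepsilon$ or $\rho$. Hölder's inequality now gives
$$\mathbb E\sum_{t_0\le t<\kappa}b_t|\delta_t|^2=O(T^{1/2-2/p})\to0.\tag{C.9}$$

**Step 3: the bursts do not stop the drift.** For $t_0\le t<\kappa$ we have $\mathbb E_tg_v=\nabla\bar\Delta+O(|\delta_t|)$. Therefore
$$\mathbb E_t\bar\Delta_{t+1}\le(1-cb_t)\bar\Delta_t+Cb_t|\delta_t|^2+Cb_t^2,\qquad|\bar\Delta_{t+1}-\bar\Delta_t|\le C\big(b_t\bar\Delta_t^{1/2}+b_t^2\big).$$
As in Step 1, it follows that
$$\mathbb E_t\bar\Delta_{t+1}^2\le\bar\Delta_t^2+C(b_t|\delta_t|^2+b_t^3).$$
By (C.4), (C.9) and Step 1, $\max_{t\le\kappa}d_t\to0$.

We now apply Lemma A.2. Its first error is $e_t=O(d_t+\mu_t|\delta_t|)$. This tends to zero uniformly for $t\le\kappa$, by Step 1 and because $\mu_{t_0}\to0$.

By (C.3), the second error $e_t'$ has three parts. One is $m_0-m(0)\to0$. Another is a martingale with total variance $O(\sum b_s^4)$, which tends to zero uniformly by Doob's inequality. The third is at most
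$$C\sum_{s<\kappa}\big(b_s^2(d_s+|\delta_s|)+a_sb_s|\delta_s|^2+b_s^4\big).$$
The terms with $s<t_0$ contribute at most
$$C\Big(\sum b_s^3\Big)^{1/2}\Big(\sum b_s\Delta_s\Big)^{1/2}+C\eta\sum a_s|\delta_s|^2+O(\eta^2),$$
which tends to zero by (C.5). For $s\ge t_0$, we use $\sum_{t_0\le s<t_3}b_s^2=O(1)$, the bound on $d_s$, the inequality $b^2|\delta|\le b^3+b|\delta|^2$, and (C.9). These terms also tend to zero.

Hence $\max_{t\le\kappa}|Y_t-Y(\sigma_t)|\to0$. With probability tending to one, then, $\kappa>t_1$ and either $\kappa=t_3$ or $|\delta_\kappa|>K$. Up to $t_1$, both $d_t$ and $\delta_t$ tend to zero uniformly. This gives $\mathbb P(\kappa_h>t_1)\to1$ for every $h>0$. Since $\varepsilon$ is arbitrarily small, Lemma A.1 also gives (2).

**Step 4: exit.** For $t_2\le t<\kappa$ we claim that
$$\mathbb E_tU_+(\delta_{t+1},b_{t+1})\ge U_+(\delta_t,b_t)+\tfrac12b_t^{p_+}-C|\delta_t|^p .$$
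If $|\delta_t|\le\rho$, this follows from (B.3), (C.6) and $b_{t+1}=b_t+O(b_t^3)$. If $|\delta_t|>\rho$, it holds with a constant $C$ depending on $\rho$, because $U_+$ is bounded up to $\kappa$. Summing and using (C.8) gives
$$\mathbb E(\kappa-t_2)_+=O(T^{p_+/2})=o(T).$$
Since $t_3-t_2\asymp T$, we have $\mathbb P(\kappa=t_3)\to0$.

Thus $|\delta_\kappa|>K$ with probability tending to one. On this event $\Delta_\kappa\ge cK^2$, with $c$ independent of $K$. In the nonquadratic case this uses (C.1), which applies because $|\delta_\kappa|\le CK\le K_0$. So $\mathbb P(\kappa_h\le t_3)\to1$ for all $h\le cK^2$. Letting $\varepsilon\to0$ completes the proof. ∎

## D PROOF OF PROPOSITION 3.2

We may assume that $h$ is small. A coercive positive sum of exponentials of linear forms grows superlinearly, so $\nabla N$ is a diffeomorphism of $\mathfrak g$. Put
$$\tilde X_t=(\nabla N)^{-1}(q(\theta_t)),\qquad F_t=\Phi(\tilde X_t),\qquad M=\Phi(0)+1.$$
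Stop when $\Delta_t\ge h$ or $F_t\ge M+1$.

We use (C.1), which needs only (A1), for the unnormalized iterates. Here $\mathcal Y$ is a ball containing the unit neighborhood of the compact set $\{\Phi\le M+1\}$. Each step has size $O(\eta)$. By induction, before the stopping time $\theta_t$ is within $O(\sqrt h)$ of $e^{Y_t}\theta^*$, so that $|\tilde X_t-Y_t|=O(\sqrt h)$ and $Y_{t+1}$ stays in $\mathcal Y$.

The increments of $\Delta_t$ are $O(\eta)$, with conditional mean at most $-c\eta\Delta_t+C\eta^2$. By (1), the increments of $F_t$ are $O(\eta^2)$, with conditional mean
$$-\eta^2\,\nabla\Phi^\top(\nabla^2N)^{-1}\nabla\Phi\,(\tilde X_t)+O(\eta^2\sqrt h+\eta^4).$$
This is at most $-c\eta^2$ when $F_t\ge M$, since $\Phi$ is convex and $M>\min\Phi$.

We finish with the exponential argument of Hajek (1982). For small $\lambda>0$, the process $e^{\lambda\Delta_t/\eta}$ has nonpositive conditional drift when $\Delta_t\ge h/2$. Otherwise its next value is at most $Ce^{\lambda h/(2\eta)}$. The same reasoning applies to $e^{\lambda F_t/\eta^2}$ at the level $M$. By (C.4), the probability of stopping within $n$ steps is at most
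$$C(n+1)\big(e^{-\lambda h/(2\eta)}+e^{-\lambda/\eta^2}\big).$$
This tends to zero for $n=e^{c/\eta}$ with $c$ small. ∎

## E PROOFS FOR SECTION 4

### E.1 The assumptions

With the pattern held fixed, the loss is a polynomial in the moving coordinates and is quadratic in $w$, with $H_\xi\succeq0$. An element $X\in\mathfrak g$ assigns a number to each hidden unit, and zero to the inputs and outputs. Its entry on an edge is the number at the head minus the number at the tail. Assigning $\ell-L$ to layer $\ell$ gives $Z$, with $k=L-1$.

**(A1).** Consider the paths in (R2). Following one backward from its output shows that $Xv^*=0$ forces $X=0$. The entries of $X$ sum to zero along each path. So a nonzero $X$ has both a positive and a negative entry on some path, and $N$ is coercive.

**(A2).** The gradient of sample $i$ with respect to $w_j$ is a multiple of $x_i$, and it vanishes unless $j$ is active on $i$. By (R1), these gradients sum to zero only if each is zero.

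**(A3).** Call an edge noisy if its weight is nonzero and its gradient is nonzero on some sample. Suppose that such an edge ends at a hidden unit. That unit is active on the sample and receives a nonzero backpropagated error, so it has a noisy outgoing edge. By (R3), every first-layer unit $j$ therefore starts a path of $k$ noisy edges that ends at an output.

Along the orbit, $|w_j|\prod_e|v_e|$ is constant for this path. Each of its edges satisfies $\Phi\ge c/v_e^2$. Hence $|w_j|^2\le C\Phi^k$.

**Batch size at least two.** Suppose that all $A_\xi$ are orthogonal on a common invariant subspace. Let $A_i$ be the matrix for the batch that repeats sample $i$. A batch mixing samples $i$ and $i'$ gives a proper convex combination of $A_i$ and $A_{i'}$. This is orthogonal only if $A_i=A_{i'}$ on the subspace. By (R1), the ranges of $H_i$ and $H_{i'}$ meet only in zero, and (R3) forces $n\ge2$. So $H$ vanishes on the subspace, which must be zero.

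**Label noise makes $\Phi$ coercive.** Write $\Phi(X)=\sum_e\phi_ee^{-2X_e}$. Suppose that $\phi_e=0$ for a coordinate $e$ on a path in (R2). Since the noise covariance is nonsingular, $\partial_ef(x_i)=0$ for all $i$. Thus $\partial_e^2\mathcal L=0$, and the coordinate vector of $e$ lies in the kernel $\mathfrak g\theta^*$ of the Hessian. This is impossible, because the entries of any $X$ sum to zero along the path. So $\phi_e>0$ on these paths. Every nonzero $X$ has a negative entry on one of them, which proves coercivity.

### E.2 Proof of Theorem 4.1

We need some control of the direction of the bursts. We keep the notation of Appendix C, in the quadratic case and with $H_\xi\succeq0$.

**Lemma E.1.** *Let $\psi$ be Lipschitz and positively homogeneous of degree one. Suppose that $\max(\psi(e),\psi(-e))>0$ whenever $e$ is an eigenvector of some $A_\xi$ with eigenvalue below $-1$. Fix a value $\xi^\circ$ of $\xi$ and $\gamma>0$. There is $M$ such that the following holds for every $r>0$, with $K=Mr$ and $\varepsilon,\rho,\eta$ small enough. With probability at least $1-\gamma$, some step $t_1<t<\kappa$ has $\psi(\delta_t)\ge r$ and $\xi_{t+1}=\xi^\circ$.*

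*Proof.* Let $P\delta\ne0$, and apply (∗) to the invariant subspace generated by $P\delta$. There are then a product $\Pi$ of the matrices $A_\xi$ and a value $\xi'$ such that $\Pi\delta$ has a nonzero component in an eigenspace of $A_{\xi'}$ with eigenvalue below $-1$. Let $\lambda$ be the least such eigenvalue, and let $e$ be that component. Then $\lambda^{-j}A_{\xi'}^j\Pi\delta\to e$. Because $\lambda$ is negative, some product sends $\delta$ into $\{\psi>0\}$.

By compactness, there are $n$ and $c\in(0,1]$ with the following property. Every $\delta$ with $|P^\perp\delta|\le|\delta|/2$ has a product $\Pi$ of length less than $n$ such that $\psi(\Pi\delta)\ge2c|\delta|$. Suppose that $\delta_t$ is such a vector, that $|\delta_t|\ge r/c$, and that the corresponding samples are drawn before $\kappa$. By (C.6), for small $\varepsilon,\rho,\eta$ the true recursion then reaches $\psi\ge r$.

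Choose $\Lambda\ge2$, independent of $K$, such that $|\delta_{t+1}|\le\Lambda\max(|\delta_t|,r/c)$ before $\kappa$. Put $r_j=(r/c)\Lambda^{j(n+2)}$ and $K=r_{J+1}$. By Step 4, with probability tending to one, $|\delta_t|$ crosses each of $r_1,\dots,r_J$ between $t_1$ and $\kappa$. The first crossings are more than $n$ steps apart, and more than $n$ steps before $\kappa$.

By (B.1) and (C.6), for $t_1\le t<\kappa$,
$$\mathbb E_tU_\perp(\delta_{t+1})\le U_\perp(\delta_t)+C_K(\varepsilon+\rho)|\delta_t|^p+C_{K,\rho}\,b_t^p.$$
By (C.4), (C.7) and (C.8), it follows that $|P^\perp\delta_t|\le r/2$ throughout this interval, except with probability $O(\varepsilon+\rho)+o(1)$.

Let $\pi$ be the least probability of a value of $\xi$. At each crossing, the required samples followed by $\xi^\circ$ are drawn with conditional probability at least $\pi^n$. It remains to choose $J$ with $(1-\pi^n)^J<\gamma/2$. ∎

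Apply the lemma with $\psi(\delta)=\max\big(-\langle\delta_j,x_i\rangle\big)$, where the maximum is over the pairs with unit $j$ active on sample $i$. These inner products determine $\delta$, so the hypothesis on $\psi$ holds. Take $r=1+\max\langle w_j^\sharp,x_i\rangle$. When $\psi(\delta_t)\ge r$, a preactivation that was positive has become negative. The ReLU network and the network with fixed pattern have the same iterates until the pattern changes. Since $\gamma$ is arbitrary, this proves the upper bound.

If no coordinate is frozen, the pattern is constant near each compact part of the orbit. Appendix C keeps $\hat\theta_t$ within $o(1)$ of such a part until $t_1$. This proves the lower bound. ∎

### E.3 Proof of Proposition 4.2

Let $u\in\mathbb R^2$ hold the products of the weights along the two chains. With the pattern fixed, we are approximating the matrix $(y_1\ y_2)$ by a matrix of rank one. Its singular values are $2$ and $1$, so the optimum is nondegenerate up to rescaling. Thus (R1)–(R3) hold, and no coordinate is frozen. The model with fixed pattern does not depend on $\beta$.

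Each later weight contributes $v_e^2+1/(6v_e^2)$ to $\Psi$. At $\theta^\sharp$, all of them therefore equal $s=6^{-1/4}$, and $w^\sharp=(s^{-k},0)$. Put $\alpha=2s^{2k}a$. Then $A_i(a)=I-\alpha x_ix_i^\top$ for $i=1,2$, and $A_3(a)=I$.

We have $\mathcal T_aI\prec I$ for $0<\alpha<8/5$, and $\mathcal T_aI\succeq I$ for $\alpha=2$. So the threshold satisfies $\alpha_*\in[8/5,2]$, and
$$T_\eta=3(\alpha_*/2)^{2/k}\eta^{-2-2/k}\le3\eta^{-2L/(L-1)}.$$

The only nonzero common invariant subspace is $\mathbb R^2$, and $|x_1|\ne|x_2|$. This gives the first half of (A4). Sample 1 moves $u$ in the direction $(1,-1)$, which changes the optimal preactivation $\langle u,y_1\rangle/|u|^2$ to first order. This gives the second half.

Only $A_1$ can have an eigenvalue below $-1$, with eigenvector $x_1$. Apply Lemma E.1 with
$$\psi(\delta)=\delta^{(2)}-|\delta|/10,\qquad\xi^\circ=3,\qquad r=4\beta s^{-k},$$
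where $\delta^{(2)}$ is the second coordinate. For $\beta\le1/20$ and small $\rho$, the inequality $\psi(\delta_t)\ge r$ implies $\langle\hat w_t,x_3\rangle>0$. With probability at least $1-\gamma$, sample 3 is thus drawn at a step before $\kappa$ at which it activates the unit.

Consider the first such step. Until then $|\delta_t|\le Mr=O(\beta)$. For small $\beta$, samples 1 and 2 therefore stay active, and the two networks have the same iterates. The step changes $\hat v$ by $o(1)$. It moves $s^k\hat w$ from $(1,0)$ to $(1,\alpha_*/2)$, up to an error $O(\beta+\varepsilon+\rho)$. Up to the same error, the new loss is
$$\frac12+\frac13\Big[\Big(\frac{\alpha_*}4\Big)^2+\Big(1-\frac{\alpha_*}4\Big)^2-1\Big]=\frac12-\frac{\alpha_*(4-\alpha_*)}{24}\le0.34 .$$

With label noise, $\Phi$ is coercive. Appendix D, applied with small $h$, keeps SGD near a compact part of the orbit for $e^{c/\eta}$ steps. There the pattern is unchanged and the clean loss is at least $1/2$. ∎

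### E.4 Fully connected examples

Divide hidden layer $\ell$ into groups of $\ell+1$ units. Layer $L-1$ is a single group, joined to $L$ outputs by an invertible matrix with positive entries. For $\ell<L-1$, each $(\ell+1)$-element subset of each group of layer $\ell+1$ is fed by its own group of layer $\ell$, again through such a matrix. All other later weights are negative. Multiplying the positive weights assigns an output vector to each unit, and the output vectors of a group are linearly independent.

Give each first-layer unit $j$ two samples that activate it with preactivation one and activate no other first-layer unit. Take all inputs linearly independent, with each pair having the Gram matrix of $x_1,x_2$ above. The moving later weights are then exactly the positive ones.

Let $u_j$ be the output vector of unit $j$, and give its samples the targets $u_j\pm e_j$. Here $e_j\perp u_j$ lies in the span of the output vectors of its group, and $0<|e_j|<|u_j|$. Each pair of samples then sits at a nondegenerate rank-one optimum, and (R1) and (R3) hold.

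A null vector of the Hessian fixes, to first order, the fitted outputs and every line $\mathbb Ru_j$. It therefore fixes the span of each first-layer group. The lines of the next layer are intersections of these spans, so by induction it fixes the line of every unit. After subtracting a rescaling, it fixes all output vectors, and hence all moving weights. This proves (R2).

For batch size one, the common invariant subspaces are sums of the two-dimensional blocks belonging to first-layer units. The first half of (A4) holds on each block as in Section E.3. A step on a sample of unit $j$ changes $\langle u_j,e_j\rangle$ to first order, by a nonzero multiple of $|g_v|^2$. It thus changes the difference of the two optimal preactivations of that unit. This gives the second half of (A4).

### E.5 Proof of Proposition 4.3

Let $\kappa$ be the step in question, truncated at an arbitrary integer. Let $g_1,g_2$ be the sample gradients in $W_1,W_2$, and put $S_i=\mathbb E\sum_{t<\kappa}\|g_i\|_F^2$. In this proof, $c\le1$ is the constant of the proposition, the constants $C$ do not depend on it, and $\eta\le c$.

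Linear independence gives $\mathbb E_t\|g_1\|_F^2\le C\|\nabla_{W_1}\mathcal L\|_F^2$. One step changes $z_j$ by
$$-\eta(W_2g_1+g_2W_1)x_j+\eta^2g_2g_1x_j.$$
Before $\kappa$, all $\|W_i\|_F^2$ and $\|g_i\|_F^2$ are at most $Cc/\eta$. The assumptions on the $\varphi_j$ therefore give
$$\mathbb E_t\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\eta\|\nabla_{W_1}\mathcal L\|_F^2+Cc\eta\,\mathbb E_t\big(\|g_1\|_F^2+\|g_2\|_F^2\big)+C\eta^2 .$$
Summing, and taking $c$ small, gives $S_1\le S_2/2+C/\eta+C\eta\,\mathbb E\kappa$.

By (1), each step changes $\|W_2\|_F^2-\|W_1\|_F^2$ by $\eta^2(\|g_2\|_F^2-\|g_1\|_F^2)$. Hence $S_2-S_1\le C\eta^{-3}$. Combining the two bounds gives
$$S_2\le C\eta^{-3}+C\eta\,\mathbb E\kappa.$$

Finally, $|W_1x_i|\ge|z_i|/\|W_2\|_F$, so $\mathbb E_t\|g_2\|_F^2\ge\gamma\eta/c$ before $\kappa$. Thus $S_2\ge(\gamma\eta/c)\,\mathbb E\kappa$. For $c$ small relative to $\gamma$, we obtain $\mathbb E\kappa\le C\eta^{-4}$. Removing the truncation completes the proof. ∎
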